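# Gradient Descent Recovers Deep Nonlinear Residual Networks under a Width-Free Shortcut Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

One explanation of why shortcut connections help is that they place a zero-initialized network near its target. For gradient descent on nonlinear teachers, this has been proved with one hidden layer. We prove it for fully connected networks of any depth $L$ and width $d$, with Gaussian input and a scalar output. If the teacher's residual weights lie in a spectral-norm ball whose radius does not depend on $d$, then gradient descent with normalization and step size warmup recovers every weight, at a linear rate that does not depend on $d$ either. For a smoothed ReLU, the radius and the rate are inverse polynomial in $L$. For networks with a sign symmetry, no normalization is needed, and minibatch SGD succeeds with a number of examples nearly linear in $d^2$. The main tool is a dimension-free moment bound for the signals of a deep network with worst-case weights.

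## 1 Introduction

Residual networks (ResNets) [10] can be trained at depths where plain networks fail. A natural explanation is the *shortcut prior*: the target needs only small corrections to the shortcuts, so zero is a good initialization.

One line of work makes this precise. Hardt and Ma [9] and Bartlett, Helmbold and Long [2] treat deep linear networks. Li and Yuan [13] treat one ReLU layer $\sigma((I+W)x)$ with known output weights, and recover every teacher whose $\|W^*\|_2$ is below an absolute constant. Liu et al. [14] treat one convolutional filter with unknown output weights, and use step size warmup to avoid a spurious optimum. They leave deeper and wider networks open.

A second line studies deep nonlinear teachers. Learning them is hard in general, already at depth three with Gaussian inputs and non-degenerate weights [7], so positive results need structure. Allen-Zhu and Li [1] use quadratic activations and rapidly decaying layer contributions. The analyses in [5, 6, 17] train one layer at a time. Bruna [4] trains all layers together on a correlation loss, with one filter per layer, and obtains approximate recovery at fixed depth.

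We study the direct deep version of the models in [13, 14]. In its simplest form it is

$$h_0=x,\qquad h_l=\sigma_l\big((I+W_l)h_{l-1}\big),\qquad f(x)=a^\top h_L, \tag{1}$$

where $a$ and all $L$ matrices $W_l\in\mathbb R^{d\times d}$ are unknown. Our question is:

*Does the shortcut prior still guide gradient descent to the teacher when the network is both deep and wide?*

We show that it does, for every teacher in a spectral-norm ball whose radius is independent of the width. Training has two stages, as in [14]. The output weights move first, and then all layers move together.

The independence of the width is the difficulty. A teacher with $\|W_l^*\|_2=\gamma$ can be at Euclidean distance $\gamma\sqrt{Ld}$ from the initialization. Every neuron may then have to move by a constant, which is the scale of feature learning [21]. Local convergence in a Euclidean ball does not reach such teachers, and neither do kernel methods (Proposition 2). We instead show that the gradient is smooth *from the spectral norm to the spectral norm*, with constants free of $d$. The iterates then contract in that norm without any projection.

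**Notations:** $\|\cdot\|_2$ is the Euclidean or spectral norm, $\|\cdot\|_{L^q}$ is the moment norm, and $\odot$ is the entrywise product. For a random vector $F$, let $\mathcal CF=F-\mathbb EF$. Activations act entrywise.

## 2 Model and Algorithm

**Model.** Let $x\sim N(0,I_d)$. To cover general activations, we center the input of each residual branch and connect each layer to the output:

$$h_0=x,\qquad z_l=h_{l-1}+W_l\,\mathcal Ch_{l-1},\qquad h_l=\sigma_l(z_l),\qquad f=\sum_{l=0}^Lc_l^\top\mathcal Ch_l. \tag{2}$$

Each $W_l$ has zero diagonal, so every shortcut has weight one. This fixes the scale of each neuron, as the unit-norm constraint does in [14].

We also center the backward signal. Let $\delta_l=\partial f/\partial z_l$ and $B_l=\partial f/\partial h_l$, with the means in (2) held fixed. Set

$$a_L=c_L,\qquad a_{l-1}=c_{l-1}+W_l^\top\mathbb E\delta_l .$$

Backpropagation then reads

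$$B_L=a_L,\qquad \delta_l=\sigma_l'(z_l)\odot B_l,\qquad B_{l-1}=a_{l-1}+\delta_l+W_l^\top\mathcal C\delta_l,\qquad \nabla_xf=B_0. \tag{3}$$

Given $(W,a)$, recursion (3) determines $\delta$ and hence $c$. We use $\theta=(W_1,\dots,W_L,a_0,\dots,a_L)$ as the parameter, with the norm

$$\|\theta\|=\max\Big\{\max_l\|W_l\|_2,\ \max_l\|a_l\|_\infty\Big\}.$$

For a teacher $\theta^*$, the loss is $\mathcal L(\theta)=\frac12\mathbb E(f_\theta-f_{\theta^*})^2$.

Call a network **symmetric** if $\sigma_1,\dots,\sigma_{L-1}$ are odd, $\sigma_L$ is even, and $c_l=0$ for $l<L$. Then $h_0,\dots,h_{L-1}$ and all $\delta_l$ are odd in $x$, so their means vanish and $a=c$. In this case (2) is exactly (1), up to an additive constant.

**Activations.** The layers must be distinguishable. With linear activations, for example, only their product affects the output. Our condition concerns only functions of one standard Gaussian variable. Let

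$$g_0(t)=t,\qquad g_l=\sigma_l\circ g_{l-1},\qquad b_l=\prod_{m=l}^L\sigma_m'(g_{m-1}).$$

**Assumption 1.** Each $\sigma_l$ is $C^4$, and there are $M\ge2$ and $\lambda\in(0,1]$ such that:

1. $\prod_l\max\{1,\|\sigma_l'\|_\infty\}\le M$, and $\|\sigma_l^{(k)}\|_\infty\le M$ for $k=2,3,4$.
2. The covariance matrix $K_1$ of $(g_0,\dots,g_L)$ satisfies $K_1\succeq\lambda I$.
3. Each $b_l$ has squared $L^2$ distance at least $\lambda$ from the span of $1,g_0,\dots,g_{L-1}$.

Fix a $C^4$ function $\rho$ with $0\le\rho'\le1$, with $\rho(t)=0$ for $t\le\frac12$, and with $\rho(t)=t-1$ for $t\ge\frac32$. The *smoothed ReLU* $\sigma(t)=\rho(Lt)/L$ is uniformly within $1/L$ of the ReLU.

**Proposition 1.** Assumption 1 holds with $M=O(L^3)$ and $\lambda=\Omega(L^{-3})$ if

- (a) every $\sigma_l$ is the smoothed ReLU $\sigma$, or
- (b) $\sigma_l(t)=\sigma(t)-\sigma(-t)$ for $l<L$, and $\sigma_L(t)=\sigma(t)+\sigma(-t)$.

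It holds with $M=O(1)$ and some $\lambda=\lambda(L)>0$ if

- (c) every $\sigma_l$ is the softplus function, or
- (d) $\sigma_l=\tanh$ for $l<L$, and $\sigma_L=\log\cosh$.

The proof is in Appendix B.5. Cases (b) and (d) have the parities of a symmetric network.

**Assumption 2 (Shortcut Prior).** For some $\alpha\in(0,1]$ and $\gamma>0$,

$$\|W_l^*\|_2\le\gamma\ \text{ for all }l,\qquad \|a_l^*\|_\infty\le\gamma\ \text{ for }l<L,\qquad \alpha\le|a^*_{L,i}|\le1\ \text{ for all }i.$$

The teacher is not random, and the signs of $a_L^*$ are arbitrary.

For symmetric teachers, the middle condition holds automatically. It also holds for any teacher that reads only its last layer, if $\gamma\le1/L$ and the columns of each $W_l^*$ have $\ell_1$ norm at most $\gamma/(3M)$. Indeed, in that case $\|\delta_l^*\|_\infty\le3M$.

**GD with Normalization.** We start from $W=0$ and any $a$ with entries in $[-1,1]$, and iterate

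$$W\leftarrow W-\eta_w\nabla_W\mathcal L(\theta),\qquad a\leftarrow a-\eta_a\nabla_a\mathcal L(\theta).$$

The gradient is taken over the off-diagonal entries of $W$. It passes through the expectations in (2) and (3), as in batch normalization [12]. The idea of centering both activations and slopes, with shortcuts absorbing the difference, is due to Schraudolph [18]; see also [16].

If the student and teacher are symmetric, this is ordinary GD on (1) with the optimal output bias. The residual is then even and $\partial f/\partial a_l$ is odd for $l<L$, so those $a_l$ stay at zero.

## 3 Convergence Analysis

Put

$$\Gamma=\frac{LM}{\alpha\lambda},\qquad \eta=\frac1{2LM^4},\qquad \mu=\frac{\alpha^2\lambda^2}2 .$$

None of these depends on $d$.

**Theorem 1 (Main Results).** There is an absolute constant $C$ with the following property. Suppose Assumptions 1 and 2 hold with $\gamma=\Gamma^{-C}$. Then, for every width $d$, GD converges in two stages.

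**Stage I: Fit the output weights.** Take $\eta_w=0$ and $\eta_a=\eta$. After $T_1=\lceil\Gamma^C\rceil$ steps,

$$\|\theta_{T_1}-\theta^*\|\le\sqrt\gamma .$$

**Stage II: Recover all layers.** Reset the time to zero and take $\eta_w=\eta_a=\eta$. Then for all $t\ge0$,

$$\|\theta_t-\theta^*\|\le(1-\eta\mu/4)^t .$$

Both statements remain true if each gradient has an error of norm at most $\gamma\|\theta_t-\theta^*\|$.

For the smoothed ReLU and constant $\alpha$, the radius is thus $L^{-O(1)}$, and accuracy $\varepsilon$ takes $L^{O(1)}\log(1/\varepsilon)$ steps.

The tolerance to errors gives a finite-sample result. For two independent examples $(x,y)$ and $(\tilde x,\tilde y)$ labeled by the teacher, consider the loss

$$\tfrac14\big(f(x)-y-f(\tilde x)+\tilde y\big)^2 .$$

Its mean is $\mathcal L$. The pairing only removes the output bias.

**Theorem 2 (SGD).** In the setting of Theorem 1, let the teacher and student be symmetric networks of the form (1). Let $\varepsilon,p\in(0,1)$ and $T=T_1+\lceil4(\eta\mu)^{-1}\log(1/\varepsilon)\rceil$. Run the same schedule with minibatch SGD, using

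$$n\ge\Gamma^{C'}\,T\,d^2\log^2(2d)/p$$

fresh pairs per step, where $C'$ is an absolute constant. With probability at least $1-p$, the final iterate satisfies $\|\theta-\theta^*\|\le\varepsilon$.

The network has about $Ld^2$ parameters, so the sample size matches the parameter count up to logarithms and powers of $\Gamma$. The proof is in Appendix B.4.

From now on, $P$ denotes a power of $\Gamma$ with an absolute exponent. The exponent may change from line to line, but it never depends on $C$.

Let $\theta^\circ$ be the network that has only shortcuts and the teacher's last output weights. That is, $W^\circ=0$, $a_l^\circ=0$ for $l<L$, and $a_L^\circ=a_L^*$. Then $\|\theta^\circ-\theta^*\|\le\gamma$.

Write $\partial_\Delta f_\theta$ for the derivative in the parameter direction $\Delta$. Define a linear map $H(\theta',\theta)$ by

$$\langle H(\theta',\theta)\Delta,\Delta'\rangle=\mathbb E\big[\partial_\Delta f_{\theta'}\;\partial_{\Delta'}f_\theta\big],$$

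where the inner product is Euclidean, and let $H^\circ=H(\theta^\circ,\theta^\circ)$. With $\Delta=\theta-\theta^*$,

$$\nabla\mathcal L(\theta)=\int_0^1H(\theta^*+s\Delta,\theta)\,\Delta\,ds. \tag{4}$$

**Lemma 1 (Width-Free Smoothness).** There is $r_0\ge1/P$ such that, for all $\theta,\theta'$ in

$$\mathcal U=\{\theta:\ \|W_l\|_2\le r_0,\ \|a_l\|_\infty\le5L\ \text{ for all }l\}$$

and all $\Delta$,

$$\|H(\theta',\theta)\Delta\|\le P\|\Delta\|,\qquad \|(H(\theta',\theta)-H^\circ)\Delta\|\le P\big(\|\theta-\theta^\circ\|+\|\theta'-\theta^\circ\|\big)\|\Delta\|.$$

A direct Cauchy–Schwarz bound loses a factor $\sqrt d$, because $\partial_\Delta f$ can have variance of order $d\|\Delta\|^2$. In Appendix B.2 we avoid this loss by writing $H\Delta$ through covariances of network signals. We then expand those signals into trees.

**Definition (Tree Field).** A *field* is an $\mathbb R^d$-valued function of a standard Gaussian vector. Take a finite rooted tree. Each vertex $v$ carries a Lipschitz field $\varphi_v$, called its label. The edge above each non-root vertex $w$ carries a deterministic $d\times d$ matrix $A_w$. The labels of the root and of all non-leaf vertices have bounded entries. Set

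$$F_v=\varphi_v\odot\bigodot_{w\text{ child of }v}A_w\,\mathcal CF_w .$$

The value $F$ at the root is a *tree field*.

**Lemma 2 (Tree Bound).** Suppose the tree has $n$ vertices and all $\|A_w\|_2\le1$. Suppose all labels are $1$-Lipschitz in the Euclidean norm, and the root and non-leaf labels have entries in $[-1,1]$. Then for every coordinate $i$ and unit vector $u$,

$$\|F_i\|_{L^{12}}\le(8n)^n,\qquad \|u^\top\mathcal CF\|_{L^{12}}\le(8n)^n .$$

The proof is in Appendix B.1. Our trees have $O(L)$ vertices, so the bound costs a factor $O(L)$ per edge. Small residual weights pay for this factor, which is why the final constants are polynomial in the depth.

### 3.1 Stage I: Fit the Output Weights

At $W=0$ we have $f=\sum_{l,i}a_{l,i}\,\mathcal Cg_l(x_i)$. So the loss is quadratic in $a$. Its Hessian has one block $K_1$ for each coordinate $i$, and $\lambda I\preceq K_1\preceq(L+1)M^2I$. By (4) and Lemma 1, $\|\nabla\mathcal L(\theta^\circ)\|\le P\gamma$.

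Let $e_t=\max_i\|(a_{l,i}-a^\circ_{l,i})_{l=0}^L\|_2$ at time $t$. Then $e_0\le2\sqrt{L+1}$ and $\|\theta_t-\theta^*\|\le e_t+\gamma$. Including the permitted gradient error, for large $C$,

$$e_{t+1}\le(1-\eta\lambda)e_t+\eta\sqrt{L+1}\,\big(P\gamma+\gamma(e_t+\gamma)\big)\le(1-\eta\lambda/2)e_t+\eta P\gamma .$$

Hence $e_t\le(1-\eta\lambda/2)^te_0+P\gamma$. All iterates lie in $\mathcal U$, and $\|\theta_{T_1}-\theta^*\|\le P\gamma\le\sqrt\gamma$. ∎

### 3.2 Stage II: Recover All Layers

We need the linearized dynamics to contract in the norm of Lemma 1. This is proved in Appendix B.3.

**Lemma 3.** We have $H^\circ\succeq\mu I$. Moreover, there is $P_0$ with $1\le P_0\le P$ such that, for all $t$ and $\Delta$,

$$\|(I-\eta H^\circ)^t\Delta\|\le P_0(1-\eta\mu/2)^t\|\Delta\| .$$

Let $\Delta_t=\theta_t-\theta^*$, $\beta_1=1-\eta\mu/2$ and $\beta_2=1-\eta\mu/4$. We show by induction that

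$$\|\Delta_t\|\le2P_0\sqrt\gamma\,\beta_2^{\,t}. \tag{5}$$

Stage I gives the case $t=0$. Suppose (5) holds at all times $s<t$. Then $\theta_s$, and the segment joining it to $\theta^*$, lie within $P\sqrt\gamma$ of $\theta^\circ$. For large $C$ they lie in $\mathcal U$. By (4), Lemma 1 and the bound on the gradient error,

$$\Delta_{s+1}=(I-\eta H^\circ)\Delta_s+\eta E_s,\qquad \|E_s\|\le P\sqrt\gamma\,\|\Delta_s\|\le\frac{\mu}{8P_0}\|\Delta_s\| .$$

We unroll this recursion and use $\sum_{s<t}\beta_1^{t-1-s}\beta_2^s\le4\beta_2^t/(\eta\mu)$:

$$\|\Delta_t\|\le P_0\beta_1^t\sqrt\gamma+\frac{\eta\mu}8\sum_{s<t}\beta_1^{t-1-s}\,2P_0\sqrt\gamma\,\beta_2^s\le2P_0\sqrt\gamma\,\beta_2^t .$$

This proves (5). Since $2P_0\sqrt\gamma\le1$ for large $C$, Theorem 1 follows. ∎

## 4 Discussions

**Feature Learning.** Although the radius $\gamma$ is small, no fixed feature space of polynomial dimension captures these teachers to every constant accuracy. The following standard dimension count is proved in Appendix B.6.

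**Proposition 2.** Fix $\gamma>0$ and activations satisfying Assumption 1. For infinitely many $k$, there is $\varepsilon_k>0$, independent of $d$, with the following property. There are $\binom{d-1}k$ teachers satisfying Assumption 2 such that any $N$-dimensional space of functions is within $L^2$ distance $\varepsilon_k$ of at most $4N/3$ of them.

A kernel method with $N$ examples predicts in such a space. In contrast, for symmetric networks, Theorem 2 and (11) below give any fixed accuracy with $d^2\operatorname{polylog}d$ examples.

**Dissipativity.** Our estimates also give joint dissipativity in the sense of [14], on a ball of radius $1/P$ in the norm $\|\cdot\|$. Let $\theta,\theta'$ be within $r\le r_0$ of $\theta^\circ$, and let $E=H(\theta',\theta)-H^\circ$. Its adjoint is $H(\theta,\theta')-H^\circ$, so Lemma 1 bounds the eigenvalues of $E^\top E$ by $(Pr)^2$. Hence, for $\gamma\le r\le 1/P$,

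$$\langle\nabla\mathcal L(\theta),\theta-\theta^*\rangle\ge\tfrac\mu2\langle\theta-\theta^*,\theta-\theta^*\rangle .$$

This inequality alone would not prove Theorem 1, since a decreasing Euclidean distance does not keep the iterates in a spectral ball.

**Related Techniques.** Tree expansions appear in the analysis of message passing [3]. Closure under entrywise maps, matrix products and differentiation is the basis of tensor programs [20]. Those methods use random matrices and describe limits. Lemma 2 concerns deterministic matrices at every finite width.

**Limitations.** The radius $L^{-O(1)}$ is smaller than the $O(1/L)$ scale suggested by linear networks [9], and we have not optimized its exponent. For softplus and tanh, we do not quantify its dependence on the depth. The proof needs smooth activations, so it does not cover the exact ReLU. Finally, we show that warmup is sufficient, not that it is necessary.

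---

# Supplementary Material

## A Preliminaries

Let $x,x'$ be independent standard Gaussian vectors. Let $g,\tilde g$ be locally Lipschitz functions whose gradients grow at most polynomially. We use three published facts.

**Moment inequality** [15]. For $q\ge2$,

$$\|g-\mathbb Eg\|_{L^q}\le2\sqrt q\,\big\|\,\|\nabla g\|_2\big\|_{L^q}. \tag{6}$$

**Covariance identity** [11]. With $x^t=tx+\sqrt{1-t^2}\,x'$,

$$\operatorname{Cov}(g,\tilde g)=\int_0^1\mathbb E\langle\nabla g(x^t),\nabla\tilde g(x)\rangle\,dt. \tag{7}$$

**Matrix moment inequality** [19]. Let $Z=\sum_kS_k$ be a sum of independent centered $d\times d$ matrices. Put $v=\max\{\|\mathbb EZZ^\top\|_2,\|\mathbb EZ^\top Z\|_2\}$ and $c_d=4(1+2\lceil\log2d\rceil)$. Then

$$(\mathbb E\|Z\|_2^2)^{1/2}\le\sqrt{c_dv}+c_d\big(\mathbb E\max_k\|S_k\|_2^2\big)^{1/2}. \tag{8}$$

All network quantities below, and the derivatives that we take, grow polynomially in the input, locally uniformly in the parameters. We may therefore differentiate under expectations.

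## B Proof of Theoretical Results

### B.1 Proof of Lemma 2

We use induction over a larger family. A *diagram* is a tree as in the lemma, with two changes:

- There is one more edge above the root, carrying a matrix of norm at most one.
- Some leaves may be *open*. An open leaf carries a standard basis vector instead of a label. The centering $\mathcal C$ is omitted on every edge that has an open leaf below it.

In a diagram, only non-leaf labels need to be bounded. Let $T(i;\mathbf j)$ be coordinate $i$ of the output of the top edge, where $\mathbf j$ lists the indices of the basis vectors at the open leaves. If the diagram has $m\le n$ labeled vertices, put $q=12n/m$ and

$$\nu(T)=\max_i\Big(\sum_{\mathbf j}\|T(i;\mathbf j)\|_{L^q}^2\Big)^{1/2}.$$

We claim that $\nu(T)\le(8n)^m$.

If $m=0$, the diagram is a single edge above an open leaf. Then $T(i;j)=A_{ij}$ is deterministic and $\nu(T)\le1$.

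Let $m\ge1$, and let $v$ be a labeled vertex. Let $T^\uparrow$ be the diagram in which the subtree at $v$ is replaced by an open leaf. For each child $w$ of $v$, let $T^w$ be the diagram formed by the subtree at $w$ and the edge above it. These pieces have $m-1$ labeled vertices in total. Define

$$Z_v(i;\mathbf j)^2=\sum_kT^\uparrow(i;\mathbf j^\uparrow,k)^2\prod_wT^w(k;\mathbf j^w)^2 .$$

Apply the triangle inequality in $L^{q/2}$, and then Hölder's inequality. This is allowed because the reciprocal exponents of the pieces sum to $(m-1)/(12n)\le1/q$. Summing first over each $\mathbf j^w$, and then over $(\mathbf j^\uparrow,k)$, gives

$$\sum_{\mathbf j}\|Z_v(i;\mathbf j)\|_{L^q}^2\le\nu(T^\uparrow)^2\prod_w\nu(T^w)^2\le(8n)^{2(m-1)} .$$

*Fluctuation.* The subtracted means are constants. So the partial derivative of $T(i;\mathbf j)$ with respect to entry $k$ of $\varphi_v$ is $T^\uparrow(i;\mathbf j^\uparrow,k)\prod_wT^w(k;\mathbf j^w)$. Since each label is $1$-Lipschitz, the chain rule gives $\|\nabla T(i;\mathbf j)\|_2\le\sum_vZ_v(i;\mathbf j)$. By (6),

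$$\Big(\sum_{\mathbf j}\|\mathcal CT(i;\mathbf j)\|_{L^q}^2\Big)^{1/2}\le2\sqrt q\,m\,(8n)^{m-1}\le7n(8n)^{m-1}.$$

*Mean.* If there is no open leaf, the top edge is centered and $\mathbb ET=0$.

Otherwise, choose a lowest labeled vertex $v$ that has an open child. Its labeled children have no open leaves below them, and no edge above $v$ is centered. Therefore

$$T(i;\mathbf j)=\sum_kT^\uparrow(i;\mathbf j^\uparrow,k)\,\varphi_{v,k}\prod_{w\text{ labeled}}T^w(k)\prod_{w\text{ open}}(A_w)_{kj_w}.$$

Consider the linear map $y\mapsto\sum_ky_k\bigotimes_{w\text{ open}}A_w^\top e_k$. It is an isometry followed by $\bigotimes_wA_w^\top$, so it has norm at most one. Since $|\varphi_{v,k}|\le1$,

$$\sum_{\mathbf j}T(i;\mathbf j)^2\le\sum_{\mathbf j^\uparrow,k}T^\uparrow(i;\mathbf j^\uparrow,k)^2\prod_{w\text{ labeled}}T^w(k)^2 .$$

Take expectations and use Jensen's and Hölder's inequalities. This gives $\sum_{\mathbf j}(\mathbb ET(i;\mathbf j))^2\le(8n)^{2(m-1)}$.

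Adding the fluctuation and the mean proves the claim, because $7n+1\le8n$.

The bound on $u^\top\mathcal CF$ is the claim with top matrix $e_1u^\top$ and no open leaves. The bound on $F_i=\varphi_{\mathrm{root},i}\prod_wT^w(i)$ follows from the claim and Hölder's inequality. ∎

### B.2 Proof of Lemma 1

**Step 1: A formula for $H$.** Let $\mathcal A_l=I+W_l\mathcal C$, acting on fields. Its adjoint in $L^2$ is $\mathcal A_l^*=I+W_l^\top\mathcal C$. Abbreviate $\sigma_l^{(k)}(z_l)$ to $\sigma_l^{(k)}$.

Let a dot denote the derivative in a parameter direction $(\dot W,\dot a)$. Differentiating (2) and (3) gives

$$\begin{aligned}
&\dot h_0=0,&&\dot z_l=\mathcal A_l\dot h_{l-1}+\dot W_l\mathcal Ch_{l-1},&&\dot h_l=\sigma_l'\odot\dot z_l,\\
&\dot B_L=\dot a_L,&&\dot\delta_l=\sigma_l'\odot\dot B_l+\sigma_l''\odot\dot z_l\odot B_l,&&\dot B_{l-1}=\dot a_{l-1}+\mathcal A_l^*\dot\delta_l+\dot W_l^\top\mathcal C\delta_l ,
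\end{aligned}\tag{9}$$

and $\nabla_x\dot f=\dot B_0$.

Given a field $G$, put $X_0=G$ and define

$$Y_l=\mathcal A_lX_{l-1},\qquad X_l=\sigma_l'\odot Y_l,\qquad R_l=\sigma_l''\odot Y_l\odot B_l+\sigma_l'\odot\mathcal A_{l+1}^*R_{l+1}, \tag{10}$$

where the last term is absent for $l=L$. By the second line of (9),

$$\mathbb E\langle X_{l-1},\dot B_{l-1}\rangle=\mathbb E\langle X_l,\dot B_l\rangle+\langle\mathbb EX_{l-1},\dot a_{l-1}\rangle+\mathbb E\langle\mathcal C\delta_l,\dot W_lX_{l-1}\rangle+\mathbb E\langle\sigma_l''\odot Y_l\odot B_l,\dot z_l\rangle .$$

By the first line of (9) and the definition of $R_l$,

$$\sum_l\mathbb E\langle\sigma_l''\odot Y_l\odot B_l,\dot z_l\rangle=\sum_l\mathbb E\langle R_l,\dot W_l\mathcal Ch_{l-1}\rangle .$$

Summing over $l$, we find that the linear functional $(\dot W,\dot a)\mapsto\mathbb E\langle G,\dot B_0\rangle$ has the components

$$\mathbb EX_l\ \text{ for }a_l,\qquad \operatorname{off}\mathbb E\big[\mathcal CR_l\,(\mathcal Ch_{l-1})^\top+\mathcal C\delta_l\,(\mathcal CX_{l-1})^\top\big]\ \text{ for }W_l. \tag{$*$}$$

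Here $\operatorname{off}$ deletes the diagonal, which at most doubles the spectral norm.

Now let $G$ be the field $\dot B_0$ of the network $\theta'$, in the direction $\Delta$, evaluated at $x^t$. By (7), $H(\theta',\theta)\Delta$ is the integral of $(*)$ over $t\in[0,1]$. The map $(x,x')\mapsto x^t$ is $1$-Lipschitz and has a standard Gaussian image, so it preserves tree fields. It suffices to bound $(*)$ for each fixed $t$.

**Step 2: Expansion into trees.** Suppose $r_0\le1/L$. Then $z_l$ and $h_l$ are $3M$-Lipschitz. Hence, for $k=1,2,3$, the field $\sigma_l^{(k)}$ is $3M^2$-Lipschitz and has entries bounded by $M$.

Sums of tree fields are closed under the operations in (3), (9) and (10):

- An entrywise product merges two roots and multiplies their labels.
- The map $F\mapsto A\mathcal CF$ adds a new root with the all-ones label.
- The field $A\mathcal Ch_l$ is a tree with two vertices.

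We use these rules to expand the solutions of (3), (9), (10), and their derivatives in Step 3. This involves an absolute number of linear recursions. Each has at most $L$ steps, and each step adds at most one vertex. Each source term is a product of a bounded number of fields from earlier recursions. So every tree has at most $n_0=O(L)$ vertices.

Put $N=3LM^2$ and $\omega=8n_0N$. Assign weights as follows:

- A non-root leaf has weight $\operatorname{Lip}(\varphi)/N$.
- Any other vertex has weight $\sup\|\varphi\|_\infty+\operatorname{Lip}(\varphi)/N$.
- An edge has weight $\omega\|A\|_2$.

The weight of a tree is the product of these. Let $|F|$ be the total weight of the trees in the expansion of $F$. The second vertex weight is submultiplicative under $\odot$. Therefore

$$|F+F'|\le|F|+|F'|,\quad |F\odot F'|\le|F|\,|F'|,\quad |A\mathcal CF|\le\omega\|A\|_2|F|,\quad |A\mathcal Ch_l|\le\omega\|A\|_2 .$$

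Dividing a label by $N$ times its weight makes it admissible in Lemma 2. A tree has one more vertex than it has edges. So Lemma 2 gives, for unit $u$,

$$\|F_i\|_{L^{12}}\le\omega|F|,\qquad \|u^\top\mathcal CF\|_{L^{12}}\le\omega|F|. \tag{$**$}$$

Also $\|u^\top\mathcal Ch_l\|_{L^{12}}\le P$, by (6).

Choose $r_0=1/(L\omega)$. On $\mathcal U$, the operators $\mathcal A_l$ and $\mathcal A_l^*$ multiply $|\cdot|$ by at most $1+1/L$. Multiplication by $\sigma_l'$ multiplies it by at most $(1+1/L)\max\{1,\|\sigma_l'\|_\infty\}$. Propagation through any run of layers therefore costs at most $M(1+1/L)^{2L}\le8M$.

So in each recursion, the solution has weight at most $8M$ times the total weight of its source terms. Applying this to (3), (9) and (10) in turn gives

$$|B_l|,|\delta_l|\le P,\qquad |\dot z_l|,|\dot h_l|,|\dot\delta_l|,|\dot B_l|\le P\|\Delta\|,\qquad |X_l|,|Y_l|,|R_l|\le P\|\Delta\| .$$

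By $(**)$, $\|\mathbb EX_l\|_\infty\le P\|\Delta\|$. To bound the matrix in $(*)$, test it against unit vectors on both sides, and use Cauchy–Schwarz and $(**)$. Its spectral norm is at most $P\|\Delta\|$. This proves the first assertion.

**Step 3: Dependence on the parameters.** Let $r=\|\theta-\theta^\circ\|+\|\theta'-\theta^\circ\|$. Move the pair of parameters linearly from $(\theta^\circ,\theta^\circ)$ at $s=0$ to $(\theta',\theta)$ at $s=1$. The path stays in $\mathcal U\times\mathcal U$.

The fields $\partial_sz_l$ and $\partial_sh_l$ solve the first line of (9), so they have weight at most $Pr$. The same holds for

$$\partial_s\sigma_l^{(k)}=\sigma_l^{(k+1)}\odot\partial_sz_l,\qquad k=1,2 .$$

The operators $\partial_s\mathcal A_l$ and $\partial_s\mathcal A_l^*$ multiply weights by at most $\omega r$, and $|\partial_sa_l|\le r$.

Differentiate (3), (9) and (10) in $s$, in this order. Each derivative obeys the same linear recursion as the original field. Each of its source terms has exactly one differentiated factor. That factor is either listed above or is the derivative of a field from an earlier recursion. The propagation bound of Step 2 gives, successively,

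$$|\partial_sB_l|,|\partial_s\delta_l|\le Pr,\qquad |\partial_sG|\le Pr\|\Delta\|,\qquad |\partial_sX_l|,|\partial_sR_l|\le Pr\|\Delta\| .$$

By the product rule and $(**)$, the $s$-derivative of $(*)$ has norm at most $Pr\|\Delta\|$. Integrating over $s$ and $t$ proves the second assertion. ∎

We record two consequences. For $\theta,\theta^*\in\mathcal U$ and unit $u$,

$$\|u^\top\mathcal C\delta_l\|_{L^{12}},\ \|u^\top\mathcal Ch_l\|_{L^{12}}\le P,\qquad \|f_\theta-f_{\theta^*}\|_{L^{12}}\le P\sqrt d\,\|\theta-\theta^*\|. \tag{11}$$

For the last bound, apply (6) to $\dot f$, whose gradient $\dot B_0$ has entries controlled by $(**)$. Then integrate along the segment from $\theta^*$ to $\theta$.

### B.3 Proof of Lemma 3

Write $s_i=a^*_{L,i}$, and let a bar denote centering. At $\theta^\circ$ we have

$$h_{l,i}=g_l(x_i),\qquad \delta_{l,i}=s_ib_l(x_i),\qquad \dot c_{l-1}=\dot a_{l-1}-\dot W_l^\top\mathbb E\delta_l .$$

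Therefore

$$\dot f=\sum_i\sum_{l=0}^L\dot a_{l,i}\,\bar g_l(x_i)+\sum_{i\ne j}\sum_{l=1}^Ls_i\,(\dot W_l)_{ij}\,\bar b_l(x_i)\,\bar g_{l-1}(x_j).$$

Terms that involve different sets of coordinates are orthogonal. So $H^\circ$ is block diagonal, with two kinds of blocks:

- On $(\dot a_{l,i})_l$, the block is $K_1$.
- On $\big(((\dot W_l)_{ij})_l,((\dot W_l)_{ji})_l\big)$, the block is $SK_2S$, where $S=\operatorname{diag}(s_iI_L,s_jI_L)$.

Here $K_2$ is the Gram matrix of the $2L$ functions $\bar b_l(t)\bar g_{l-1}(t')$ and $\bar g_{l-1}(t)\bar b_l(t')$ of two independent standard Gaussians.

Take a combination of these functions with coefficients $(u,v)$. In the variable $t$, project it off the span of $\bar g_0,\dots,\bar g_{L-1}$. What remains is $\sum_lu_lb_l^\perp(t)\bar g_{l-1}(t')$, where $\mathbb E(b_l^\perp)^2\ge\lambda$. Integrating first over $t'$, its second moment is at least

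$$\lambda\sum_lu_l^2\,\mathbb E(b_l^\perp)^2\ge\lambda^2\|u\|_2^2 .$$

The same argument in $t'$ gives $\lambda^2\|v\|_2^2$. Hence $K_2\succeq\frac{\lambda^2}2I$. Also $\operatorname{tr}K_2\le2LM^4$. So every block has its spectrum in $[\mu,1/\eta]$. This proves $H^\circ\succeq\mu I$, and the contraction bound for the $a$ components.

For the $W$ components, define $\Phi_t(s_i,s_j)=(I-\eta SK_2S)^t$ whenever $\alpha\le|s_i|,|s_j|\le1$. Then

$$\|\Phi_t\|_2\le(1-\eta\mu)^t,\qquad \|\partial_1\Phi_t\|_2\le2t(1-\eta\mu)^{t-1}.$$

Both are at most $P(1-\eta\mu/2)^t$.

Each $W$ component of $(I-\eta H^\circ)^t\Delta$ is a sum of $2L$ matrices of the form $(\psi(s_i,s_j)Z_{ij})_{ij}$. Here $\psi$ is an entry of $\Phi_t$, and $Z$ is a $W$ component of $\Delta$ or its transpose. The rows of such a matrix with $s_i>0$ are given by

$$\operatorname{diag}(1_{s_i>0})\,Z\operatorname{diag}\big(\psi(\alpha,s_j)\big)+\int_\alpha^1\operatorname{diag}(1_{s_i\ge y})\,Z\operatorname{diag}\big(\partial_1\psi(y,s_j)\big)\,dy .$$

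The rows with $s_i<0$ have the analogous form. So the spectral norm is at most $2(\sup|\psi|+\sup|\partial_1\psi|)\|Z\|_2$, which completes the proof. ∎

### B.4 Proof of Theorem 2

Fix a symmetric $\theta\in\mathcal U$. Let $\Delta=\theta-\theta^*$ and $e=f_\theta-f_{\theta^*}$. One pair of examples contributes to the $W_l$ gradient the off-diagonal part of

$$S=\tfrac12\big(e(x)-e(\tilde x)\big)\big(\delta_l(x)h_{l-1}(x)^\top-\delta_l(\tilde x)h_{l-1}(\tilde x)^\top\big).$$

By symmetry, $\delta_l$ and $h_{l-1}$ are centered. By (11), their projections on unit vectors have $L^{12}$ norm at most $P$. Their Euclidean norms therefore have $L^{12}$ norm at most $P\sqrt d$. Hölder's inequality and (11) give

$$\|\mathbb ESS^\top\|_2,\ \|\mathbb ES^\top S\|_2\le Pd^2\|\Delta\|^2,\qquad(\mathbb E\|S\|_2^4)^{1/4}\le Pd^{3/2}\|\Delta\| .$$

The same bounds hold for $S-\mathbb ES$. Apply (8) to $n\ge d^2$ independent centered copies, using $\mathbb E\max_k\|S_k\|_2^2\le(n\,\mathbb E\|S_1\|_2^4)^{1/2}$. The root mean square spectral error of the minibatch average is at most

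$$P\log(2d)\Big(\frac d{\sqrt n}+\frac{d^{3/2}}{n^{3/4}}\Big)\|\Delta\|\le\frac{Pd\log(2d)}{\sqrt n}\|\Delta\| .$$

For $a_L$, one pair contributes $\frac12(e(x)-e(\tilde x))(h_L(x)-h_L(\tilde x))$. By (11), its Euclidean norm has second moment at most $Pd^2\|\Delta\|^2$. So the same error bound holds.

By Chebyshev's inequality, the gradient error exceeds $\gamma\|\Delta\|$ with probability at most

$$\frac{Pd^2\log^2(2d)}{n\gamma^2}\le\frac pT .$$

The proof of Theorem 1 keeps the iterate in $\mathcal U$ as long as all earlier errors are within this tolerance. Each minibatch is fresh, so a union bound over the first failing step completes the proof. ∎

### B.5 Proof of Proposition 1

The derivative bounds are immediate. We check conditions 2 and 3 of Assumption 1.

**(a), (b).** We use only $t\ge0$, where the two cases have the same $g_l$ and $b_l$. Considering $t\ge\frac32$ and $t<\frac32$ separately shows that $\rho(\rho(t))=\rho(t-1)$ and $\rho'(\rho(t))=\rho'(t-1)$. Hence, for $l\ge1$,

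$$g_l(t)=\rho(Lt-l+1)/L,\qquad b_l(t)=\rho'(Lt-L+1).$$

Let $J_0=[0,\frac1{2L}]$ and $J_m=[\frac{m-1/2}L,\frac{m+1/2}L]$ for $1\le m\le L$. The Gaussian density is bounded below on these intervals.

For $m\ge1$, every $g_l$ with $l\ne m$ is affine on $J_m$. On that interval, $g_m$ has squared distance $\Omega(L^{-3})$ from the affine functions. On $J_0$, all $g_l$ with $l\ge1$ vanish, and $g_0$ has squared distance $\Omega(L^{-3})$ from the constants. Summing over the intervals gives $K_1\succeq\Omega(L^{-3})I$.

On $J_L$, the functions $1,g_0,\dots,g_{L-1}$ are affine. The function $\rho'$ is not affine on $[\frac12,\frac32]$, since it is nonconstant and $\rho''$ vanishes at both ends. So $b_l$ has squared distance $\Omega(1/L)$ from their span.

In the two remaining cases it suffices to prove linear independence.

**(c).** With $u=e^t$, we have $g_l=\log(l+u)$ and $b_l=(l-1+u)/(L+u)$. The $u$-derivatives of the $g_l$ have simple poles at distinct points. The $u$-derivative of $b_l$ has a double pole.

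**(d).** Let $\tau_m$ be the $m$-th iterate of $\tanh$. Then $g_m=\tau_m$ for $m<L$, and

$$g_L=\log\cosh\tau_{L-1},\qquad b_l=\tau_L\prod_{m=l}^{L-1}(1-\tau_m^2).$$

On the imaginary axis, $\tau_m(\mathrm iy)/\mathrm i$ is the $m$-th iterate of $\tan$. It first blows up at a point $y_m$, where $y_1>\dots>y_L>0$. Any linear relation continues analytically along this axis.

As $y\uparrow y_m$, the function $g_m$ is unbounded while $g_0,\dots,g_{m-1}$ stay bounded. As $y\uparrow y_L$, each $b_l$ is unbounded, because $1-\tau_m^2\ge1$ there. This excludes both kinds of relation. ∎

### B.6 Proof of Proposition 2

The argument is a Hermite dimension count, in the spirit of the kernel lower bounds in [8]. Let $k\ge2$. For a set $S\subseteq\{2,\dots,d\}$ of size $k$, take

$$W_1^*=\gamma\,e_1\mathbf 1_S^\top/\sqrt k,\qquad a_L^*=\mathbf 1,$$

and set all other parameters to zero. The teacher is

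$$g_L\Big(x_1+\frac{\gamma}{\sqrt k}\sum_{j\in S}x_j\Big)$$

plus a sum of functions of single coordinates.

Let $\chi_{S'}=\prod_{j\in S'}x_j$, where $S'$ ranges over the same sets. These functions are orthonormal. The projection of the teacher onto their span is $\kappa_k\chi_S$. The number $\kappa_k$ is a nonzero multiple of the $k$-th Hermite coefficient of $t\mapsto g_L(\sqrt{1+\gamma^2}\,t)$, and does not depend on $d$.

By Assumption 1, $g_L$ is Lipschitz and not affine, so it is not a polynomial. Hence $\kappa_k\ne0$ for infinitely many $k$. For those $k$, put $\varepsilon_k=|\kappa_k|/2$.

Project the given $N$-dimensional space onto the span of the $\chi_{S'}$, and let $\Pi$ be the orthogonal projector onto the image. If the space is within $\varepsilon_k$ of the teacher indexed by $S$, then $\|\Pi\chi_S\|_{L^2}^2\ge\frac34$. Since $\sum_S\|\Pi\chi_S\|_{L^2}^2\le N$, there are at most $4N/3$ such sets. ∎
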